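\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Hess}{Hess}
\title{Local Rotations and Exact Convergence Criteria for the Inexact Proximal Point Method in Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For each solvable monotone variational inequality in a Hadamard manifold, we find necessary and sufficient conditions on the step sizes $t_k$ and the tolerances $\epsilon_k$ for convergence of the inexact proximal point method with enlargements. The step condition is $\sum t_k^2=\infty$ if the vector field contains a rotation of a totally geodesic ball, and $\sum t_k=\infty$ otherwise. The error condition is $\sum t_k\epsilon_k<\infty$ if there are several solutions, and an explicit weaker condition if there is only one. A generic Hadamard manifold of negative curvature admits no such rotation. There, unlike in Euclidean space, $\sum t_k=\infty$ is enough for every monotone problem. Constrained optimization is treated as an application.
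\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The proximal point method was brought to Hadamard manifolds by Ferreira and Oliveira \cite{FO} for convex functions, and by Li, L\'opez and Mart\'{\i}n-M\'arquez \cite{LLM} for multivalued monotone vector fields. Its convergence theory has largely followed the linear one. In Hilbert spaces, Br\'ezis and Lions \cite{BL} proved weak convergence when the step sizes satisfy $\sum t_k^2=\infty$. For subdifferentials and other demipositive operators they needed only $\sum t_k=\infty$. The generator of the plane rotations shows that the weaker condition does not suffice in general.

Our subject is the monotone variational inequality in a Hadamard manifold; see \cite{Nemeth,LY}. Batista, Bento and Ferreira \cite{BBF} extended the enlargements of \cite{BIS} to this setting and used them to define an inexact proximal method. Their main result \cite[Theorem 3.1]{BBF} gives convergence for an everywhere defined maximal monotone field, with steps bounded away from $0$ and $\infty$ and summable tolerances $\epsilon_k$. Bento, Ferreira and Papa Quiroz \cite{BFP} added summable residual errors under the same hypotheses. Summable errors without enlargements are treated in \cite{AK,WLLY}. Chaipunya and Kohsaka \cite[Theorem 5.1]{CK} obtain $\Delta$-convergence of the exact method in Hadamard spaces under $\sum t_k^2=\infty$. For convex functions, the same step condition is used in \cite{LSV} with summable relative errors, while $\sum t_k=\infty$ suffices for exact steps \cite{Bacak}. Results on approximate solutions under nonsummable errors can be found in \cite{Zaslavski,LMT}. All these papers give sufficient conditions.

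We replace the hypotheses of \cite[Theorem 3.1]{BBF} by conditions that are necessary and sufficient for each individual problem. A problem has \emph{order} $\kappa=2$ if its field contains a nonzero Killing field of a totally geodesic ball that vanishes at the center, and order $\kappa=1$ otherwise. Suppose that some feasible point is not a solution. Theorem~\ref{th:main} shows that, when there are several solutions, all sequences generated with errors $O(\epsilon_k)$ converge to solutions if and only if
\[
\sum t_k^\kappa=\infty,\qquad \sum t_k\epsilon_k<\infty .
\]
When the solution is unique, the second condition is replaced by a weaker one, again exact, which for $\kappa=1$ follows from $\epsilon_k\to0$. Theorem~\ref{th:geom} then identifies the manifolds on which $\sum t_k=\infty$ suffices for \emph{all} monotone problems. These include an open dense set of the complete negatively curved metrics on $\mathbb{R}^n$. Thus the Br\'ezis--Lions condition, which is optimal in Euclidean space, can be weakened after an arbitrarily small change of metric in the sense of smooth convergence on compact sets.

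Several tools come from the linear theory. We compare proximal sequences with a flow through Kobayashi's inequality \cite{Kobayashi}, in the manner surveyed in \cite{PS}. That a contraction semigroup acts isometrically on its limit sets goes back to \cite{DS}; see \cite{DuS} for the resulting description by linear flows in $\mathbb{R}^n$. For exact iterations in $\mathbb{R}^n$, the alternative between the two step conditions can be assembled from these ideas. To our knowledge, its Riemannian form, the exact error conditions for each problem, and the result on generic manifolds are new.

Section~\ref{sec:aux} fixes notation. Section~\ref{sec2} introduces local rotations and shows that they are the only obstruction to convergence of the flow. Section~\ref{sec3} contains the convergence criteria, and Section~\ref{sec4} applies them to optimization. Section~\ref{secfr} comments on their scope.

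%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation and Terminology}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $M$ is a finite dimensional Hadamard manifold with distance $d$, and $a_+:=\max\{a,0\}$. We use the following standard facts; see \cite{BH,Sakai}. Closed bounded sets are compact. For geodesics $\gamma_1,\gamma_2$, the function $\tau\mapsto d(\gamma_1(\tau),\gamma_2(\tau))$ is convex. The function $\frac12d^2(\cdot,q)$ is smooth, its gradient at $p$ is $-\exp_p^{-1}q$, and its Hessian is at least the identity. Moreover,
\begin{equation}\label{eq:cos}
\|\exp_p^{-1}q-\exp_p^{-1}z\|^2=d^2(p,q)+d^2(p,z)-2\langle\exp_p^{-1}q,\exp_p^{-1}z\rangle\le d^2(q,z).
\end{equation}
If $z$ lies on the geodesic segment $[p,q]$, then
\begin{equation}\label{eq:seg}
d(z',p)\le d(z,p)\quad\text{and}\quad d(z',q)\le d(z,q)\qquad\Longrightarrow\qquad z'=z.
\end{equation}
Hence a nonexpansive map on a closed convex set has a closed convex set of fixed points.

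Let $\Omega\subset M$ be nonempty, closed and convex. Its normal cone $N_\Omega(p)$ at $p\in\Omega$ consists of the $w\in T_pM$ with $\langle w,\exp_p^{-1}q\rangle\le0$ for all $q\in\Omega$; it is empty for $p\notin\Omega$. The function $d(\cdot,\Omega)$ is convex, the projection $\pi_\Omega$ is nonexpansive, and $\exp^{-1}_{\pi_\Omega q}q\in N_\Omega(\pi_\Omega q)$.

For a multivalued vector field $Y$ we write $(q,v)\in Y$ when $v\in Y(q)$, and $\dom Y:=\{q:Y(q)\ne\varnothing\}$. For $\epsilon\ge0$, the \emph{enlargement} of \cite{BBF}, taken here at every $p\in M$, is
\[
Y^\epsilon(p):=\left\{u\in T_pM:\ \langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le\epsilon\ \text{ for all }(q,v)\in Y\right\}.
\]
The field $Y$ is \emph{monotone} if $Y\subset Y^0$. A field with domain $M$ is \emph{maximal monotone} if $Y=Y^0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Rotations of Monotone Vector Fields}\label{sec2}
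%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $Y$ satisfies the following assumptions. Lemma~\ref{le:vip} will verify the first two for variational inequalities.
\begin{itemize}
\item[{\bf A1.}] $Y$ is monotone;
\item[{\bf A2.}] for all $q\in M$ and $t>0$ there is $p\in M$ with $t^{-1}\exp_p^{-1}q\in Y(p)$;
\item[{\bf A3.}] $S:=\{p:0\in Y(p)\}\neq\varnothing$.
\end{itemize}
We let $D$ be the closure of $\dom Y$, and put $\rho:=d(\cdot,S)$ and $\omega(E):=E+2\sqrt E$.

\begin{definition}
Let $t>0$ and $\epsilon\ge0$. A point $p^+$ is a \emph{$(t,\epsilon)$-step} from $p$ if
\[
e+t^{-1}\exp_{p^+}^{-1}p\in Y^\epsilon(p^+)\qquad\text{for some } e\in T_{p^+}M \text{ with }\|e\|\le\epsilon .
\]
The step is \emph{additive} if this holds with $Y$ in place of $Y^\epsilon$.
\end{definition}

Item i) of the next lemma is standard. Item ii) reduces inexact iterations to exact ones. Note that the square root is taken after the errors are summed.

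\begin{lemma}\label{le:shadow}
\begin{itemize}
\item[i)] The point $p=:J_tq$ in {\bf A2} is unique. The map $J_t$ is nonexpansive and its fixed point set is $S$. Moreover $Y^0=Y$, the sets $S$ and $D$ are closed and convex, and for $(q,v)\in Y$ and $z\in M$,
\begin{gather}
J_t(\exp_q tv)=q,\qquad d(J_tq,q)\le t\|v\|,\label{eq:res}\\
d^2(J_tz,q)+d^2(J_tz,z)\le d^2(z,q)-2t\langle v,\exp_q^{-1}J_tz\rangle.\label{eq:fejer}
\end{gather}
\item[ii)] If $p^{k+1}$ is a $(t_k,\epsilon_k)$-step from $p^k$ and $z^{k+1}=J_{t_k}z^k$ for $\ell\le k<m$, then
\[
d(p^m,z^m)\le d(p^\ell,z^\ell)+\omega(E),\qquad E:=\sum_{k=\ell}^{m-1}t_k\epsilon_k .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $p^+$ be a $(t,\epsilon)$-step from $p$, put $u:=t^{-1}\exp_{p^+}^{-1}p$, and suppose that $v:=t^{-1}\exp_{z^+}^{-1}z\in Y(z^+)$. If $b:=d(p^+,z^+)>0$, the convex function $\phi(\tau):=d(\exp_{p^+}\tau u,\exp_{z^+}\tau v)$ satisfies
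\[
-b\,\phi'(0)=\langle u,\exp_{p^+}^{-1}z^+\rangle+\langle v,\exp_{z^+}^{-1}p^+\rangle\le\epsilon(1+b).
\]
Since $d(p,z)=\phi(t)\ge b+t\phi'(0)$, we obtain
\begin{equation}\label{eq:one}
b\le d(p,z)+t\epsilon(1+1/b).
\end{equation}
With $\epsilon=0$, this shows that $J_t$ is well defined and nonexpansive. The description of its fixed points and \eqref{eq:res} follow. If $u\in Y^0(p)$, then $p$ is a $(1,0)$-step from $\exp_pu$. So \eqref{eq:one} gives $p=J_1(\exp_pu)$, that is, $u\in Y(p)$. Inequality \eqref{eq:fejer} follows from {\bf A1} and \eqref{eq:cos} at the point $J_tz$.

Let $p,q\in\dom Y$ and $z\in[p,q]$. As $t\to0$, we have $J_tp\to p$ and $J_tq\to q$ by \eqref{eq:res}. By nonexpansiveness and \eqref{eq:seg}, $J_tz\to z$. Thus $z\in D$, and $D$ is convex.

For ii), fix $\theta>0$ and put $b_k:=\max\{d(p^k,z^k),\theta\}$. By \eqref{eq:one}, $b_{k+1}\le b_k+t_k\epsilon_k(1+1/\theta)$. Sum over $k$ and take $\theta=\sqrt E$, or let $\theta\to0$ if $E=0$.
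\end{proof}

For a finite, possibly empty, list $\alpha=(a_1,\dots,a_i)$ of positive numbers, write
\[
J_\alpha:=J_{a_i}\circ\dots\circ J_{a_1},\qquad |\alpha|_1:=\sum a_j,\qquad |\alpha|_2:=\Big(\sum a_j^2\Big)^{1/2}.
\]
The semigroup generated by $Y$ is constructed in \cite{CKK}. We need it with variable steps, so we include Kobayashi's argument \cite{Kobayashi}.

\begin{lemma}\label{le:flow}
There is a continuous semigroup $\{\Phi_\tau\}_{\tau\ge0}$ of nonexpansive self-maps of $D$, fixing each point of $S$, such that:
\begin{itemize}
\item[i)] $d(J_\alpha p,\Phi_{|\alpha|_1}p)\to0$ as $|\alpha|_2\to0$, uniformly for $p$ in compact subsets of $D$;
\item[ii)] if $p\in D$ and $\tau\mapsto\Phi_\tau p$ has right derivative $-w$ at $0$, then $w\in Y(p)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x^+=J_ax$ and $y^+=J_by$ be at distance $\delta>0$. Put $u:=a^{-1}\exp^{-1}_{x^+}x$ and $u':=b^{-1}\exp^{-1}_{y^+}y$. Convexity of the distance gives
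\[
d(x,y^+)\ge\delta-\frac a\delta\langle u,\exp_{x^+}^{-1}y^+\rangle,\qquad
d(x^+,y)\ge\delta-\frac b\delta\langle u',\exp_{y^+}^{-1}x^+\rangle .
\]
By {\bf A1} we obtain the following inequality, which is trivial for $\delta=0$:
\begin{equation}\label{eq:kob1}
(a+b)\,d(x^+,y^+)\le b\,d(x,y^+)+a\,d(x^+,y).
\end{equation}
Put $c(\alpha,\beta):=(|\alpha|_1-|\beta|_1)^2+|\alpha|_2^2+|\beta|_2^2$. We claim that
\begin{equation}\label{eq:kob}
d(J_\alpha q,J_\beta q)\le\|v\|\sqrt{c(\alpha,\beta)},\qquad (q,v)\in Y.
\end{equation}
If one list is empty, this follows from \eqref{eq:res}. Otherwise, delete the last entries $a,b$ of $\alpha,\beta$ to get $\alpha',\beta'$. With $\Delta:=|\alpha|_1-|\beta|_1$, we have $c(\alpha',\beta)=c(\alpha,\beta)-2a\Delta$ and $c(\alpha,\beta')=c(\alpha,\beta)+2b\Delta$. The claim follows by induction from \eqref{eq:kob1} and the concavity of the square root.

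By \eqref{eq:kob} and nonexpansiveness, for $p\in D$ the points $J_\beta p$ have a limit $\Phi_\tau p\in D$ as $|\beta|_1\to\tau$ and $|\beta|_2\to0$. The maps $\Phi_\tau$ are nonexpansive and fix $S$, and concatenation of lists gives the semigroup law. Also,
\[
d(J_\alpha p,\Phi_\tau p)\le 2d(p,q)+\|v\|\big(\big||\alpha|_1-\tau\big|+|\alpha|_2\big),\qquad (q,v)\in Y.
\]
Taking $\alpha$ empty gives continuity at $\tau=0$, and hence everywhere. Covering a compact subset of $D$ by finitely many small balls centered in $\dom Y$ gives i).

For ii), sum \eqref{eq:fejer} over $m$ steps of size $\tau/m$ and let $m\to\infty$. By i),
\[
d^2(\Phi_\tau p,q)-d^2(p,q)\le-2\int_0^\tau\langle v,\exp_q^{-1}\Phi_\sigma p\rangle\,d\sigma,\qquad (q,v)\in Y.
\]
Dividing by $2\tau$ and letting $\tau\to0$, we find $w\in Y^0(p)=Y(p)$.
\end{proof}

We now come to the notion on which the results depend.

\begin{definition}\label{def:rot}
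Let $s\in M$, $r>0$ and a subspace $V\subset T_sM$ be such that
\[
B:=\{\exp_sw:\ w\in V,\ \|w\|<r\}
\]
is convex, and hence a totally geodesic submanifold. A \emph{local rotation} of $M$ with center $s$ is a nonzero Killing field $K$ of such a manifold $B$ with $K(s)=0$. The \emph{order} $\kappa=\kappa(Y)$ is $2$ if some local rotation satisfies $K(p)\in Y(p)$ for all $p\in B$, and is $1$ otherwise.
\end{definition}

The flow of a local rotation is $\Psi_\tau=\exp_s\circ\, e^{\tau A}\circ\exp_s^{-1}$, where $A\ne0$ is a skew-symmetric operator on $V$. Since $\langle K,\gamma'\rangle$ is constant along each geodesic $\gamma$ of $B$,
\begin{equation}\label{eq:kill}
\langle K(p),\exp_p^{-1}q\rangle+\langle K(q),\exp_q^{-1}p\rangle=0,\qquad p,q\in B.
\end{equation}
If $K\subset Y$, then
\begin{equation}\label{eq:zeros}
B\cap S=\{p\in B: K(p)=0\}.
\end{equation}
Indeed, for $p\in B\cap S$, {\bf A1} and \eqref{eq:kill} give $\langle K(p),\exp_p^{-1}q\rangle\ge0$ for all $q\in B$, which forces $K(p)=0$.

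\begin{example}
Euclidean and hyperbolic spaces of dimension at least two have local rotations. So does every $M$ containing a totally geodesic flat plane, such as a nontrivial product. On a surface, the center of a local rotation is a critical point of the curvature. Hence $\mathbb{R}^2$ with the complete metric $dx^2+\exp(2e^x)\,dy^2$, whose curvature is $-e^x-e^{2x}$, has none. On any $M$, we have $\kappa(Y)=1$ if no point of $S$ is interior to a geodesic segment contained in $\dom Y$.
\end{example}

\begin{proposition}\label{pr:rigid}
If $\kappa(Y)=1$, then $\lim_{\tau\to\infty}\rho(\Phi_\tau x)=0$ for every $x\in D$.
\end{proposition}
\begin{proof}
The function $\tau\mapsto\rho(\Phi_\tau x)$ is nonincreasing. We suppose that its limit is positive and construct a local rotation contained in $Y$.

First we find a convex set on which the semigroup acts by isometries, following the recurrence idea of \cite{DS}. Fix $s_0\in S$. The set $Q:=\{p\in D:d(p,s_0)\le d(x,s_0)\}$ is compact, convex and invariant. By the Arzel\`a--Ascoli theorem there are $\tau_i\to\infty$, with $\sigma_i:=\tau_{i+1}-\tau_i\to\infty$, such that $\Phi_{\tau_i}\to F$ uniformly on $Q$. Along a subsequence, $\Phi_{\sigma_i}\to\Pi$ uniformly on $Q$, and then $\Pi\circ F=F$. The set
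\[
C:=\{p\in Q:\Pi p=p\}
\]
is compact and convex. It contains $Fx$, which is not in $S$. Each $\Phi_\tau$ commutes with $\Pi$ and so maps $C$ into itself. For $p,q\in C$, passing to the limit along the subsequence gives
\[
d(p,q)=\lim d(\Phi_{\sigma_i}p,\Phi_{\sigma_i}q)\le d(\Phi_\tau p,\Phi_\tau q)\le d(p,q).
\]
A distance preserving self-map of a compact metric space is onto. Thus $\Phi_\tau|_C$ belongs to the compact group $\Gamma$ of isometries of $C$.

Next we find a fixed point of $\Gamma$ near which $C$ is a manifold, using centers of mass \cite{Karcher}. Average over $\Gamma$ a probability measure with support $C$. This gives an invariant probability measure $\nu$ with support $C$. Let $s$ be the unique minimizer on $M$ of the strongly convex function $\psi_0(p):=\frac12\int d^2(p,y)\,d\nu(y)$. Since $\psi_0\circ\pi_C\le\psi_0$, we have $s\in C$. By uniqueness, $\Gamma$ fixes $s$. Let $V$ be the linear span of $\exp_s^{-1}C$, and for small $a\in V$ put
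\[
\psi_a(p):=\frac12\int d^2(p,y)\big(1+\langle a,\exp_s^{-1}y\rangle\big)\,d\nu(y).
\]
The weight is positive, so $\psi_a$ also has a unique minimizer $b(a)$, and $b(a)\in C$. Apply the implicit function theorem to $\grad\psi_a=0$. It shows that $b$ is smooth near $0$ and that
\[
\Hess\psi_0(s)\,b'(0)a=\int\langle a,\exp_s^{-1}y\rangle\exp_s^{-1}y\,d\nu(y).
\]
For $a\in V\setminus\{0\}$, the inner product of the right-hand side with $a$ is positive, because $\nu$ has support $C$. So $\exp_s^{-1}\circ\, b$ maps a neighborhood of $0$ in $V$ into $V$, fixes $0$, and has invertible derivative there. Its image therefore contains $\{w\in V:\|w\|<r\}$ for some $r>0$. Consequently
\[
B:=\{\exp_sw:w\in V,\ \|w\|<r\}=\{p\in C:d(p,s)<r\},
\]
and this set is convex.

The maps $\Phi_\tau|_B$ are distance preserving bijections of $B$ fixing $s$. By the Myers--Steenrod theorem they are Riemannian isometries. As they form a continuous semigroup,
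\[
\Phi_\tau=\exp_s\circ\, e^{-\tau A}\circ\exp_s^{-1}\quad\text{on }B
\]
for a skew-symmetric operator $A$ on $V$. This formula holds on all of $C$, since $\Phi_\tau$ maps each segment $[s,y]\subset C$ isometrically onto a segment, which is determined by its length and its initial part. If $A=0$, then $Fx$ is stationary, and Lemma~\ref{le:flow} ii) gives $Fx\in S$, which is false. So $K(p):=-\frac{d}{d\tau}\Phi_\tau p\,|_{\tau=0}$ is a local rotation on $B$. By the same lemma, $K\subset Y$.
\end{proof}

\begin{proposition}\label{pr:unif}
For every bounded set $Q\subset M$ and every $\eta>0$ there is $T\ge1$ such that $\rho(J_\alpha p)\le\eta$ whenever $p\in Q$ and $\sum_ja_j^\kappa\ge T$.
\end{proposition}
\begin{proof}
We may assume that $Q$ is a closed ball of radius $R$ about some $s\in S$, so that each $J_t$ maps $Q$ into itself. Suppose that $\rho(J_\alpha p)>\eta$. We must bound $\sum a_j^\kappa$ independently of $p$ and $\alpha$.

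Put $z^0:=p$ and $z^j:=J_{a_j}z^{j-1}$. Since $\rho(z^j)$ is nonincreasing, all $z^j$ lie in the compact set $\{q\in Q:\rho(q)\ge\eta\}$. On this set $d(q,J_1q)$ has a minimum $\mu>0$. By \eqref{eq:res}, $\mu\le d(z^j,J_1z^j)\le d(z^{j-1},z^j)/a_j$. By \eqref{eq:fejer} with $(q,v)=(s,0)$, we have $\sum d^2(z^{j-1},z^j)\le R^2$. Hence $|\alpha|_2\le L:=R/\mu$, which settles the case $\kappa=2$.

Let $\kappa=1$. Proposition~\ref{pr:rigid} and Dini's theorem give $\tau>0$ such that $\rho\circ\Phi_\sigma\le\eta/2$ on $Q\cap D$ for all $\sigma\ge\tau$. By Lemma~\ref{le:flow} i), there is $\delta>0$ such that $\rho\circ J_\beta\le\eta$ on $Q\cap D$ whenever $|\beta|_1\ge\tau$ and $|\beta|_2\le\delta$. Cut $(a_2,a_3,\dots)$ into consecutive lists $\beta$ with $\tau\le|\beta|_1\le\tau+L$, followed by a remainder of sum less than $\tau$. For $j\ge1$ we have $z^j\in Q\cap D$ and $\rho(z^j)>\eta$, so each of these lists has $|\beta|_2>\delta$. There are therefore at most $L^2/\delta^2$ of them, and $|\alpha|_1\le(1+L^2/\delta^2)(\tau+L)$.
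\end{proof}

The last result of this section shows that local rotations are exceptional. Its proof is a dimension count in a jet space; see \cite{LP} for related results on convex sets in generic manifolds.

\begin{proposition}\label{pr:generic}
Let $n\ge2$, and give the set $\mathcal H$ of complete metrics of negative sectional curvature on $\mathbb{R}^n$ the Whitney $C^\infty$ topology. The metrics without local rotations contain an open dense subset of $\mathcal H$. Moreover, every Hadamard metric on $\mathbb{R}^n$ is a limit, in $C^\infty$ on compact sets, of Hadamard metrics without local rotations.
\end{proposition}
\begin{proof}
Let $R$ be the curvature tensor. For linearly independent vectors $v,w$ at a point, put
\[
Q_j(v,w):=(\nabla^j_{v,\dots,v}R)(v,w,w,v).
\]
Consider a local rotation with center $s$. Its operator $A$ has an invariant plane $P\subset V$ on which $e^{\tau A}=-I$ for some $\tau$. Since $B$ is totally geodesic, $\nabla^jR$ restricts to the corresponding tensor of $B$, which is preserved by $\Psi_\tau$. For a basis $v,w$ of $P$ we get $Q_j(v,w)=(-1)^jQ_j(v,w)$. So $Q_j(v,w)=0$ for all odd $j$.

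Let $N:=3n+1$, let $\mathcal J$ be the space of $(2N+1)$-jets of metrics at a point of $\mathbb{R}^n$, and let $\mathcal P\subset\mathbb{R}^{2n}$ be the set of independent pairs. Since $Q_j$ is a rational function of $v$, $w$ and the $(j+2)$-jet, we have a smooth semialgebraic map
\[
(Q_1,Q_3,\dots,Q_{2N-1}):\mathcal J\times\mathcal P\to\mathbb{R}^N .
\]
This map is a submersion. Indeed, take affine coordinates centered at the point, with $v=\partial_1$ and $w=\partial_2$. Then $Q_j$ equals
\[
\partial_1^j\big(\partial_1\partial_2g_{12}-\tfrac12\partial_1^2g_{22}-\tfrac12\partial_2^2g_{11}\big)
\]
plus a function of the $(j+1)$-jet. So the Jacobian with respect to the variables $\partial_1^{j+2}g_{22}$, $j=1,3,\dots,2N-1$, is triangular with diagonal entries $-\frac12$.

The zero set of the map thus has dimension $\dim\mathcal J+2n-N=\dim\mathcal J-n-1$. Let $Z$ be the closure in $\mathcal J$ of its projection. Projection and closure preserve semialgebraic sets and do not raise their dimension \cite{BCR}. Hence $Z$ is a finite union of submanifolds of codimension greater than $n$. By Thom's jet transversality theorem \cite{GG}, the metrics whose jets avoid $Z$ at every point are dense in the Whitney topology. They form an open set because $Z$ is closed, and they have no local rotations. Completeness and negative curvature are Whitney open conditions, so the first assertion follows.

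For the second, let $g$ be a Hadamard metric and let $\phi:=c\,d^2(\cdot,o)$, with $o\in\mathbb{R}^n$ and $c>0$. The metric $e^{2\phi}g\ge g$ is complete. For a $g$-orthonormal pair $v,w$, its sectional curvature is $e^{-2\phi}$ times
\[
R(v,w,w,v)-\Hess\phi(v,v)-\Hess\phi(w,w)+d\phi(v)^2+d\phi(w)^2-\|\grad\phi\|^2\le-4c .
\]
So $e^{2\phi}g\in\mathcal H$. Let $c\to0$ and apply the first assertion.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Convergence Criteria for Variational Inequalities}\label{sec3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $X$ be a monotone vector field and let $\Omega\subset M$ be nonempty, closed and convex. A solution of VIP$(X,\Omega)$ is a point $p\in\Omega$ for which some $u\in X(p)$ satisfies $\langle u,\exp_p^{-1}q\rangle\ge0$ for all $q\in\Omega$. The solutions are the zeros of $Y:=X+N_\Omega$, so {\bf A3} says that the problem is solvable.

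\begin{lemma}\label{le:vip}
The field $Y=X+N_\Omega$ satisfies {\bf A1} and {\bf A2} in each of the following cases:
\begin{itemize}
\item[i)] $X$ is maximal monotone and $\dom X=M$;
\item[ii)] $\Omega$ is compact and $X$ is a continuous single-valued monotone field on $\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
A sum of monotone fields is monotone. In case i), {\bf A2} is \cite[Lemma 3.1]{BBF}, a consequence of \cite[Corollary 3.14]{LY}. In case ii) we use a fixed point argument, as in \cite{Nemeth}. Put $G(p):=\pi_\Omega\big(\exp_p(t^{-1}\exp_p^{-1}q-X(p))\big)$ for $p\in\Omega$. Brouwer's theorem, applied to $G\circ\pi_\Omega$ on a closed ball containing $\Omega$, gives $p\in\Omega$ with $G(p)=p$. Then $t^{-1}\exp_p^{-1}q-X(p)\in N_\Omega(p)$.
\end{proof}

From now on $Y$ is any field satisfying {\bf A1}--{\bf A3}. Take arbitrary sequences $t_k>0$ and $\epsilon_k\ge0$. The \emph{inexact proximal point method} is
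\begin{equation}\label{eq:method}
e^{k+1}\in Y^{c\epsilon_k}(p^{k+1})-t_k^{-1}\exp_{p^{k+1}}^{-1}p^k,\qquad \|e^{k+1}\|\le c\epsilon_k,\qquad k\ge k_0 .
\end{equation}
We call $\{p^k\}_{k\ge k_0}$ \emph{admissible} if it satisfies \eqref{eq:method} for some constant $c>0$. The initial index $k_0$ and the initial point are arbitrary. Thus only the tails of the parameters and the order of magnitude of the errors matter. The method is well defined, since $p^{k+1}=J_{t_k}p^k$ is always allowed.

\begin{remark}\label{re:incl}
We have $X^\epsilon+N_\Omega\subset(X+N_\Omega)^\epsilon$. Hence the sequences of \cite{BBF}, defined by
\[
0\in(X^{\epsilon_k}+N_\Omega)(p^{k+1})-2\lambda_k\exp^{-1}_{p^{k+1}}p^k,
\]
are admissible with $t_k=1/(2\lambda_k)$. So are those of \cite[Algorithm 1]{BFP}, with $t_k=1/\lambda_k$ and with $\epsilon_k$ the larger of its two tolerances.
\end{remark}

Put $h_k:=\min\{t_k,1\}$. A \emph{window} is a finite interval $I$ of indices with $\sum_{k\in I}h_k^\kappa\le1$. The criteria involve three conditions:
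\begin{gather}
\sum_k t_k^\kappa=\infty,\tag{T}\label{T}\\
\sum_k t_k\epsilon_k<\infty,\tag{E}\label{E}\\
\lim_{\ell\to\infty}\ \sup\Big\{\sum_{k\in I}h_k\epsilon_k:\ I\subset[\ell,\infty)\text{ is a window}\Big\}=0.\tag{W}\label{W}
\end{gather}
Condition \eqref{W} follows from \eqref{E}, and also from $\epsilon_k=o(h_k^{\kappa-1})$.

Two lemmas prepare the proof of necessity. For a sequence $(q_k,v_k)\in Y$, which we call a \emph{target}, put
\[
\delta_k:=d\big(q_k,\exp_{q_{k+1}}(t_kv_{k+1})\big).
\]

\begin{lemma}\label{le:steer}
Given a target, $c\ge0$ and $p^k\in M$, there is an additive $(t_k,c\epsilon_k)$-step $p^{k+1}$ from $p^k$ with
\begin{equation}\label{eq:steer}
d(p^{k+1},q_{k+1})\le\big(d(p^k,q_k)+\delta_k-ct_k\epsilon_k\big)_+ .
\end{equation}
In particular, if $\ell<m$ and $d(p^\ell,q_\ell)+\sum_{k=\ell}^{m-1}\delta_k\le c\sum_{k=\ell}^{m-1}t_k\epsilon_k$, such steps lead from $p^\ell$ to $p^k=q_k$ for some $\ell<k\le m$.
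\end{lemma}
\begin{proof}
Let $q':=\exp_{q_{k+1}}(t_kv_{k+1})$. Let $p'\in[p^k,q']$ be at distance $\min\{ct_k\epsilon_k,d(p^k,q')\}$ from $p^k$, and put $p^{k+1}:=J_{t_k}p'$. By \eqref{eq:cos}, $\|\exp^{-1}_{p^{k+1}}p'-\exp^{-1}_{p^{k+1}}p^k\|\le ct_k\epsilon_k$, so this is an additive $(t_k,c\epsilon_k)$-step. Since $J_{t_k}q'=q_{k+1}$, we have $d(p^{k+1},q_{k+1})\le d(p',q')$, which gives \eqref{eq:steer}. If $p^k\ne q_k$ for all $\ell<k\le m$, summing \eqref{eq:steer} contradicts the assumed inequality.
\end{proof}

\begin{lemma}\label{le:target}
If $\dom Y\ne S$, there are $\theta>0$, $s\in S$ and a target such that
\[
\inf_k\rho(q_k)>0,\qquad d(q_k,s)\le\theta,\qquad \delta_k\le\theta\,t_kh_k^{\kappa-1}\quad\text{for all }k.
\]
If $\kappa=2$, any $\theta>0$ can be prescribed.
\end{lemma}
\begin{proof}
If $\kappa=1$, take any $s\in S$, a constant target $(q,v)\in Y$ with $q\notin S$, and $\theta:=\max\{d(q,s),\|v\|\}$.

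If $\kappa=2$, let $K\subset Y$ be a local rotation with center $s$ and flow $\Psi$. Take $q=\exp_sw$ with $w\in V$, $Aw\ne0$ and $\|w\|\le r/2$. Put
\[
q_0:=q,\qquad q_{k+1}:=\Psi_{-t_k}q_k,\qquad v_k:=K(q_k).
\]
Then $d(q_k,s)=\|w\|$. The closure of the orbit of $q$ is a compact subset of $B$ on which $\|K\|=\|K(q)\|>0$. By \eqref{eq:zeros}, it has positive distance from $S$.

Both $q_k=\Psi_{t_k}q_{k+1}$ and $\exp_{q_{k+1}}(t_kv_{k+1})$ lie within $t_k\|K(q)\|$ of $q_{k+1}$. Hence $\delta_k\le2t_k\|K(q)\|$. To treat $t_k\le1$, consider the smooth map
\[
F(t,\xi):=e^{tA}\xi-\exp_s^{-1}\big(\exp_p(tK(p))\big),\qquad p=\exp_s\xi,\quad \xi\in V,\quad \|\xi\|\le r/2,\quad 0\le t\le1 .
\]
It satisfies $F(0,\xi)=\partial_tF(0,\xi)=F(t,0)=0$, so $\|F(t,\xi)\|=O(t^2\|\xi\|)$. As $\exp_s$ is Lipschitz on bounded sets, $\delta_k\le Lt_k^2\|w\|$ for $t_k\le1$, with $L$ independent of $w$ and $k$. It remains to take $w$ small.
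\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume {\bf A1}--{\bf A3}, and let $\kappa$ be the order of $Y$.
\begin{itemize}
\item[i)] If \eqref{T} and \eqref{E} hold, every admissible sequence converges to a point of $S$. The converse holds if $\dom Y\ne S$ and $S$ has more than one point.
\item[ii)] Let $S$ be bounded. If \eqref{T} and \eqref{W} hold, every admissible sequence satisfies $d(p^k,S)\to0$. The converse holds if $\dom Y\ne S$.
\end{itemize}
In particular, if $S=\{p^*\}\ne\dom Y$, all admissible sequences converge to $p^*$ if and only if \eqref{T} and \eqref{W} hold.
\end{theorem}
\begin{proof}
Conditions \eqref{E} and \eqref{W} are unchanged when $\epsilon_k$ is multiplied by a constant. So we take $c=1$ when proving sufficiency.

\emph{Sufficiency in i).} Fix $\ell\ge k_0$ and consider the exact sequence $z^\ell:=p^\ell$, $z^{k+1}:=J_{t_k}z^k$. By \eqref{T} and Proposition~\ref{pr:unif}, $\rho(z^k)\to0$. The distance from $z^k$ to each point of $S$ is nonincreasing. Hence $\{z^k\}$ has a cluster point $s_\ell\in S$ and converges to it. Lemma~\ref{le:shadow} ii) gives
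\[
\limsup_{k\to\infty}d(p^k,s_\ell)\le\omega\Big(\sum_{k\ge\ell}t_k\epsilon_k\Big).
\]
By \eqref{E}, the right-hand side tends to $0$ as $\ell\to\infty$. So $\{p^k\}$ is a Cauchy sequence, and its limit lies in the closed set $S$.

\emph{Sufficiency in ii).} Fix $0<\eta\le1/4$, and let $T\ge1$ be given by Proposition~\ref{pr:unif} for the bounded set $\{\rho\le1\}$. Consider any finite chain of steps from a point $p$ to a point $\tilde p$, with sizes $a_j$ and tolerances $\varepsilon_j$, and put $E:=\sum a_j\varepsilon_j$. Then
\begin{align}
\rho(\tilde p)&\le\rho(p)+\omega(E),\label{eq:a}\\
\rho(\tilde p)&\le(\rho(p)-1)_++\eta+\omega(E)\qquad\text{if }\textstyle\sum a_j^\kappa\ge T.\label{eq:b}
\end{align}
Both follow from Lemma~\ref{le:shadow} ii). For \eqref{eq:a}, start the exact sequence at $\pi_Sp$. For \eqref{eq:b}, start it at the point of $[p,\pi_Sp]$ at distance $(\rho(p)-1)_+$ from $p$, which lies in $\{\rho\le1\}$.

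Using \eqref{T}, let $k_{i+1}$ be the least $m>k_i$ with $\sum_{k=k_i}^{m-1}t_k^\kappa\ge T$, and put $I_i:=\{k_i,\dots,k_{i+1}-1\}$. Every step in $I_i$, except possibly the last, has $t_k\le T$. Also $\sum_{I_i}h_k^\kappa\le T+1$. Cut $I_i$ from left to right into maximal windows. The sum of $h_k^\kappa$ over two consecutive ones exceeds $1$, so there are at most $2T+3$ of them. By \eqref{W},
\[
E_i:=\sum_{k\in I_i}\min\{t_k,T\}\,\epsilon_k\le T\sum_{k\in I_i}h_k\epsilon_k\longrightarrow0 .
\]
Let $i$ be so large that $\omega(E_i)\le\eta$. By \eqref{eq:a},
\begin{equation}\label{eq:inside}
\rho(p^k)\le\rho(p^{k_i})+\eta,\qquad k\in I_i .
\end{equation}
We claim that
\begin{equation}\label{eq:block}
\rho(p^{k_{i+1}})\le(\rho(p^{k_i})-1)_++3\eta .
\end{equation}
Let $k:=k_{i+1}-1$. If $t_k\le T$, the claim follows from \eqref{eq:b}. If $t_k>T$, put
\[
p':=\exp_{p^{k+1}}\big((T/t_k)\exp^{-1}_{p^{k+1}}p^k\big)\in[p^{k+1},p^k].
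\]
Then $p^{k+1}$ is a $(T,\epsilon_k)$-step from $p'$. Apply \eqref{eq:b} to this single step and use the convexity of $\rho$ to get
\[
\rho(p^{k+1})\le\big(\max\{\rho(p^k),\rho(p^{k+1})\}-1\big)_++2\eta .
\]
If the maximum is $\rho(p^{k+1})$, this forces $\rho(p^{k+1})\le2\eta$, since $2\eta<1$. So in either case $\rho(p^{k+1})\le(\rho(p^k)-1)_++2\eta$, and \eqref{eq:inside} gives \eqref{eq:block}.

Since $3\eta<1$, \eqref{eq:block} implies $\rho(p^{k_i})\le3\eta$ for all large $i$. By \eqref{eq:inside}, $\limsup\rho(p^k)\le4\eta$. As $\eta$ is arbitrary, $\rho(p^k)\to0$.

\emph{Necessity of \eqref{T}.} Suppose that $\sum t_k^\kappa<\infty$, and take the target of Lemma~\ref{le:target}. Since $\delta_k\le\theta t_k^\kappa$, there is $k_0$ with $\sum_{k\ge k_0}\delta_k<\inf_k\rho(q_k)$. Start from $p^{k_0}:=q_{k_0}$ and take exact steps. By \eqref{eq:steer} with $c=0$, we have $d(p^k,q_k)\le\sum_{j\ge k_0}\delta_j$. Hence $\inf_k\rho(p^k)>0$, and the conclusions of i) and ii) both fail.

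\emph{Necessity of \eqref{E} in i).} Suppose that $\sum t_k\epsilon_k=\infty$. For $s\in S$, the constant target $(s,0)$ has $\delta_k=0$. By Lemma~\ref{le:steer}, for any $c>0$ we can reach $s$ in finitely many steps, from any point and any index. Doing so alternately for two distinct points of $S$ produces a divergent admissible sequence.

\emph{Necessity of \eqref{W} in ii).} If \eqref{W} fails, there are $\eta>0$ and arbitrarily late windows $I$ with $\sum_Ih_k\epsilon_k\ge\eta$. In particular $\sum t_k\epsilon_k=\infty$. Take $\theta$, $s$ and the target from Lemma~\ref{le:target}, and put $c:=2\theta/\eta$. Reach $s$ as in the preceding paragraph. Then stay at $s$, by exact steps, until the first index $\ell$ of such a window $I$. If $t_k\le1$ for all $k\in I$, then
\[
d(s,q_\ell)+\sum_{k\in I}\delta_k\le\theta+\theta\sum_{k\in I}h_k^\kappa\le2\theta\le c\sum_{k\in I}t_k\epsilon_k .
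\]
Otherwise $I=\{\ell\}$, $t_\ell>1$ and $\epsilon_\ell\ge\eta$, so that $d(s,q_\ell)+\delta_\ell\le2\theta t_\ell\le ct_\ell\epsilon_\ell$. In both cases Lemma~\ref{le:steer} leads to $p^k=q_k$ for some $k>\ell$. Repeating the construction gives an admissible sequence with $\limsup\rho(p^k)\ge\inf_k\rho(q_k)>0$.
\end{proof}

\begin{remark}
By Lemma~\ref{le:vip} and Remark~\ref{re:incl}, item i) contains \cite[Theorem 3.1]{BBF}. The necessity of \eqref{T} uses exact steps, so it applies to the method of \cite{BBF} as it stands. The other counterexamples use additive steps, and one can take $c=1$ except possibly in ii) with $\kappa=1$. If $\dom Y$ has finite diameter $\Delta$, an additive $(t,\epsilon)$-step satisfies $t^{-1}\exp^{-1}_{p^+}p\in Y^{\Delta\epsilon}(p^+)$. In that case the theorem remains true with $e^{k+1}=0$ in \eqref{eq:method}.
\end{remark}

\begin{example}
Let $\dom Y\neq S$, $t_k=(k+1)^{-a}$ and $\epsilon_k=(k+1)^{-b}$, with $a\ge0$. Under \eqref{T} there are arbitrarily late windows with $\sum_Ih_k^\kappa>1/2$, so \eqref{W} is equivalent to $b>(\kappa-1)a$. All admissible sequences converge to solutions exactly in the following ranges:
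\[
\begin{array}{c|c|c}
 &\text{one solution}&\text{several solutions}\\ \hline
\kappa=1& a\le1,\quad b>0& a\le1,\quad a+b>1\\
\kappa=2& a\le1/2,\quad b>a& a\le1/2,\quad a+b>1
\end{array}
\]
The theorems of \cite{BBF,BFP} cover $a=0$, $b>1$.
\end{example}

\begin{theorem}\label{th:geom}
For a Hadamard manifold $M$, the following are equivalent:
\begin{itemize}
\item[i)] $M$ has no local rotation;
\item[ii)] for every field satisfying {\bf A1}--{\bf A3}, and all parameters with $\sum t_k=\infty$ and $\sum t_k\epsilon_k<\infty$, every admissible sequence converges to a point of $S$.
\end{itemize}
For each $n\ge2$, these properties hold on a Whitney open and dense set of complete negatively curved metrics on $\mathbb{R}^n$.
\end{theorem}
\begin{proof}
Under i) every field has order $1$, so ii) follows from Theorem~\ref{th:main}. Conversely, let $K$ be a local rotation as in Definition~\ref{def:rot}. The set $\Omega:=\{p\in B:d(p,s)\le r/2\}$ is compact and convex. By \eqref{eq:kill} and Lemma~\ref{le:vip} ii), $Y:=K+N_\Omega$ satisfies {\bf A1} and {\bf A2}, and $s\in S$. This field contains the restriction of $K$ to a smaller ball. So it has order $2$, and $\dom Y\ne S$ by \eqref{eq:zeros}. For $t_k=1/(k+1)$ condition \eqref{T} fails, and the proof of Theorem~\ref{th:main} gives an exact sequence that stays away from $S$. Thus ii) fails. The last assertion follows from Proposition~\ref{pr:generic}.
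\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence Criteria for Optimization}\label{sec4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $f:M\to\mathbb{R}$ be convex, let $\Omega$ be closed and convex, and suppose that the set $S(f,\Omega)$ of minimizers of $f$ on $\Omega$ is nonempty. Put
\[
\partial_\epsilon f(p):=\{u\in T_pM:\ f(q)\ge f(p)+\langle u,\exp_p^{-1}q\rangle-\epsilon\ \text{ for all }q\in M\},
\]
and let $\partial f:=\partial_0f$ and $\partial^\epsilon f:=(\partial f)^\epsilon$. Adding two subgradient inequalities gives $\partial_\epsilon f\subset\partial^\epsilon f$. The method of \cite[Section 4]{BBF} is
\begin{equation}\label{eq:opt}
p^0\in\Omega,\qquad 0\in(\partial^{\epsilon_k}f+N_\Omega)(p^{k+1})-t_k^{-1}\exp^{-1}_{p^{k+1}}p^k .
\end{equation}
The next result strengthens \cite[Theorem 4.2]{BBF}. For exact steps, its first item is due to Ba\v{c}\'ak \cite{Bacak}. Its last item shows that \eqref{E} is needed even without the additive errors in \eqref{eq:method}.

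\begin{theorem}
The field $Y:=\partial f+N_\Omega$ satisfies {\bf A1}--{\bf A3}, has $S=S(f,\Omega)$, and has order $1$. Moreover:
\begin{itemize}
\item[i)] if $\sum t_k=\infty$ and $\sum t_k\epsilon_k<\infty$, every sequence satisfying \eqref{eq:opt} converges to a point of $S$;
\item[ii)] if $S$ is bounded, $\sum t_k=\infty$ and $\epsilon_k\to0$, every such sequence satisfies $d(p^k,S)\to0$;
\item[iii)] if $\Omega=M$, $S$ is bounded and has more than one point, $\{\epsilon_k\}$ is bounded and $\sum t_k\epsilon_k=\infty$, some sequence satisfying \eqref{eq:opt} diverges.
\end{itemize}
\end{theorem}
\begin{proof}
The field $\partial f$ is maximal monotone with domain $M$ \cite[Theorem 5.1]{LLM}, and the zeros of $Y$ are the minimizers of $f$ on $\Omega$ \cite[Theorem 4.1]{BBF}. With Lemma~\ref{le:vip}, this gives {\bf A1}--{\bf A3}.

Suppose that $Y$ contains a local rotation $K$ with center $s$. Then $s\in S$ and $B\subset\Omega$. For $p\in B$, the inclusion $K(p)\in\partial f(p)+N_\Omega(p)$ and \eqref{eq:kill} give
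\[
f(s)\ge f(p)+\langle K(p),\exp_p^{-1}s\rangle=f(p).
\]
So $B\subset S$, and $K=0$ by \eqref{eq:zeros}, a contradiction. Hence $\kappa=1$, and items i) and ii) follow from Theorem~\ref{th:main} and Remark~\ref{re:incl}.

For iii), let $f^*$ be the minimum of $f$, let $\Delta$ be the diameter of $S$, and let $\mu>0$ be the minimum of $f-f^*$ on the compact set $\{\rho=1\}$. By convexity, $f(q)-f^*\ge\mu(\rho(q)-1)_+$ for all $q$. If $p\in S$ and $\|u\|\le\min\{\mu,\epsilon/(1+\Delta)\}$, then
\[
\langle u,\exp_p^{-1}q\rangle\le\|u\|\big(1+\Delta+(\rho(q)-1)_+\big)\le\epsilon+f(q)-f(p),\qquad q\in M,
\]
so $u\in\partial_\epsilon f(p)$. Since $\{\epsilon_k\}$ is bounded, there is therefore $c>0$ such that every sequence in $S$ with $d(p^k,p^{k+1})\le ct_k\epsilon_k$ satisfies \eqref{eq:opt}. As $\sum t_k\epsilon_k=\infty$, such a sequence can travel back and forth between two points of $S$ infinitely often.
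\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final Remarks}\label{secfr}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Apart from the trivial case $\dom Y=S$, the parameters that guarantee convergence of \eqref{eq:method} depend on only two features of the problem: whether the solution is unique, and whether the field contains a local rotation. The criteria concern absolute errors and give no rate, since the constant in Proposition~\ref{pr:unif} comes from compactness. For the same reason the proofs are confined to finite dimension. It would be interesting to know whether, on a manifold without local rotations, the curvature derivatives used in Proposition~\ref{pr:generic} yield explicit rates for square summable steps.

\end{document}
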